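# Estimating transitivity in dense random graphs with local dependence: a sharp window of block sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random graphs with local dependence and unknown blocks are studied. The model has edge and transitive edge terms with fixed parameters and a non-negative transitivity parameter. The limiting within-block density $p$ exceeds the between-block density $q>0$. Let $D$ be the Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(q)$, and let $L=-\log(1-p^2)$. For $n$ nodes in blocks of equal size $m$, it is shown that the transitivity parameter can be estimated consistently if $m/\log n$ tends to a limit in $(2/D,\,1/L)$, and cannot if the limit is below $2/D$ or above $1/L$. When $D<2L$, consistent estimation is impossible for every choice of block sizes, equal or not. The window is attained by a two-step estimator that runs in quasi-polynomial time. The lower bounds extend, with other values of $L$, to geometrically weighted terms.

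## 1. Introduction

Random graphs with local dependence (Schweinberger and Handcock, 2015) divide the nodes into blocks and permit dependence among the edges of each block. What they add to stochastic block models is a set of parameters that measure dependence, most prominently transitivity. It is therefore important to know when those parameters can be learned from a network.

For observed blocks, Schweinberger and Stewart (2020) proved consistency results, and Stewart (2024) obtained rates of convergence and minimax bounds in terms of Fisher information matrices. For unobserved blocks, Schweinberger (2020) gave conditions under which the block structure can be recovered. Babkin, Stewart, Long and Schweinberger (2020) proposed to estimate the blocks by fitting a stochastic block model, and then to estimate the parameters given the fitted blocks. Their Theorem 1 supports the first step. For edge and transitive edge terms with parameters in a compact set, it shows that the loglikelihoods of the two models differ by $o(n^2)$ with high probability when the blocks have size $m\ll n^{1/4}/(\log n)^{3/8}$.

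The natural strengthening would be a consistency theorem for the parameter estimates. We determine how far one can go in that direction, for any estimator. For fixed parameters with $0<q<p<1$, non-negative transitivity and equal blocks, consistency is confined, up to the boundary cases, to

$$
\frac{2}{D}\,\log n\;<\;m\;<\;\frac1L\,\log n ,
$$

and it is attainable throughout that window. Smaller blocks are hidden by the between-block edges. Larger blocks are visible, but all of their edges are transitive whatever the transitivity parameter. If $D<2L$ these two obstructions overlap, and we prove that no block sizes permit consistent estimation. This can happen even when blocks are fifty times as dense as the rest of the graph. With observed blocks, by contrast, any fixed block size $m\ge3$ gives consistency by classical exponential-family theory.

Several ingredients have precedents.

- The constant $2/D$ is known from the detection and recovery of a single dense subgraph with independent edges (Arias-Castro and Verzelen, 2014; Hajek, Wu and Xu, 2017). From the former we borrow the truncated second moment and the comparison with a Bernoulli graph of matching density.
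- Partitions of all nodes into cliques or independent sets were studied by Heckel (2020) with second moments, and by Kothari, Vempala, Wein and Xu (2023) with low-degree polynomials. Our Proposition 1 bounds the power of all tests and allows dependent edges within blocks.
- Chatterjee and Diaconis (2013) showed that many dense exponential-family models resemble Bernoulli graphs in cut distance. Such resemblance does not by itself prevent consistent estimation (Mukherjee and Xu, 2023), so we work in total variation.

We are not aware of an earlier two-sided threshold for these models, or of an impossibility result that holds for all block sizes.

Section 2 describes the models and Section 3 states the results. Section 4 gives the estimator and Section 5 evaluates the thresholds. All proofs are in the supplement.

## 2. Models

Let $X$ be an undirected random graph on $n$ nodes, and let $z$ be a partition of the nodes into blocks $A_1,\dots,A_K$. Write $G_{m,p}$ for the law of a graph on $m$ nodes with independent Bernoulli$(p)$ edges.

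**Definition. The model.** Given $z$, the within-block subgraphs and the between-block edges are all independent. Between-block edges are Bernoulli$(q)$. A block of size $m$ has the law

$$
\mu_{m,\tau}(x)\;\propto\;G_{m,p}(x)\,\exp(-\tau N(x)),\tag{1}
$$

where $N$ is a graph statistic. Throughout, $0<q<p<1$ and $\tau\ge0$ are common to all blocks and do not depend on $n$.

**Example 1. Edge and transitive edge terms.** An edge is transitive if its endpoints have a shared partner in the block, and intransitive otherwise. Give edges the parameter $\theta_1$ and transitive edges the parameter $\theta_2\ge0$, as in Example 2 of Babkin et al. (2020). This is (1), with $N$ the number of intransitive edges and

$$
\tau=\theta_2,\qquad \operatorname{logit}p=\theta_1+\theta_2 .
$$

**Example 2. Geometrically weighted terms.** Fix a decay $\gamma\in[0,1)$. An edge term together with a geometrically weighted edgewise shared partner term of non-negative weight (Hunter and Handcock, 2006) gives (1) with $N=\sum_e\gamma^{\mathrm{sp}(e)}$. Here $\mathrm{sp}(e)$ is the number of shared partners of the edge $e$, and $0^0=1$. A geometrically weighted degree term gives $N=\sum_v\gamma^{\deg(v)}$.

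The block sizes are known and $z$ is not. With $p$ and $q$ fixed, let $P_{\tau,z}$ be the law of $X$, and let $P_\tau$ be its average over all $z$ with the given sizes. Thus $P_\tau(X)$ is the observed-data likelihood, and $P_0$ is a stochastic block model. An estimator $\hat\tau$ is *consistent* if $\max_zP_{\tau,z}(|\hat\tau-\tau|>\epsilon)\to0$ for all $\tau\ge0$ and $\epsilon>0$. We put

$$
\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v},\qquad D=\mathrm{kl}(p,q),\qquad L=-\log(1-p^2).
$$

## 3. Limits of inference

### 3.1. Admissible block sizes: motivation

In Example 1, the information on $\tau$ comes from intransitive edges. Under $G_{m,p}$, their expected number is

$$
\lambda(p)=\binom m2\,p\,(1-p^2)^{m-2}=e^{-Lm+o(m)} .
$$

They disappear from the whole network once $Lm$ exceeds $\log n$ by a constant factor.

On the other hand, a $G_{n,q}$ graph is expected to contain about $\exp(m\log n-Dm^2/2)$ sets of $m$ nodes with density $p$. When $Dm<2\log n$, the blocks are outnumbered by such sets. We show that the graph is then close to a Bernoulli graph, so that only its edge count is informative. The edge count has a standard deviation of order $n$, and changing $\tau$ moves its mean by only $O(n)$.

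### 3.2. Admissible block sizes: theoretical results

The lower bounds are stated in total variation distance. For $\tau\ne\tau'$, every estimator satisfies

$$
P_\tau\big(|\hat\tau-\tau|\ge|\tau-\tau'|/2\big)+P_{\tau'}\big(|\hat\tau-\tau'|\ge|\tau-\tau'|/2\big)\;\ge\;1-\mathrm{TV}(P_\tau,P_{\tau'}).\tag{2}
$$

A distance bounded away from one therefore excludes consistency, even when $p$ and $q$ are known.

**Theorem 1.** *Consider Example 1 with blocks of equal size $m$. Let $n\to\infty$ and $(\log n)/m\to r\in[0,\infty]$.*

*(a) If $L<r<D/2$, the estimator of Section 4, which uses only $X$ and $m$, is consistent for $(p,q,\tau)$.*

*(b) If $r<L$ or $r>D/2$, no estimator of $\tau$ is consistent. For all $\tau,\tau'\ge0$, we have $\limsup\mathrm{TV}(P_\tau,P_{\tau'})<1$, and the distance tends to zero if $m\to\infty$.*

The next result is non-asymptotic and places no restriction on the block sizes.

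**Theorem 2.** *Consider Example 1 with $D<2L$, and let $\tau,\tau'\ge0$. There are constants $c,C>0$, depending only on $p,q,\tau,\tau'$, such that, for all $n$, all $K$ and all block sizes,*

$$
\mathrm{TV}(P_\tau,P_{\tau'})\;\le\;\min\Big\{1-c,\;\;C\exp\big(-c\min_k|A_k|\big)\Big\}.
$$

Thus some sequence of block sizes permits consistent estimation if $D>2L$, and none does if $D<2L$. By convexity, the bound $1-c$ also holds for multinomial block memberships with arbitrary probabilities, as used by Babkin et al. (2020).

Theorem 1 also determines when a stochastic block model can replace the observed-data likelihood. The relevant block model is $P_0$, whose within-block log odds are $\theta_1+\theta_2$.

**Corollary 1.** *In the setting of Theorem 1, let $\tau>0$, $m\to\infty$ and $X\sim P_\tau$. Then $\log P_\tau(X)-\log P_0(X)$ tends in probability to $+\infty$ in case (a), and to $0$ in case (b).*

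The lower bounds use only two properties of $N$.

- **[C.1]** $N$ is non-negative and invariant under relabeling of the nodes.
- **[C.2]** For some $L_N>0$, $\;\mathbb E_{G_{m,p}}N^2\le e^{-L_Nm+o(m)}$ as $m\to\infty$.

By the Cauchy–Schwarz inequality, shared partner terms satisfy $\mathbb EN^2\le\binom m2^2(1-p^2(1-\gamma^2))^{m-2}$, and degree terms satisfy $\mathbb EN^2\le m^2(1-p(1-\gamma^2))^{m-1}$. So [C.2] holds with $L_N=-\log(1-p^2(1-\gamma^2))$ and $L_N=-\log(1-p(1-\gamma^2))$, respectively. Example 1 is the shared partner term with $\gamma=0$, for which $L_N=L$.

**Theorem 3.** *For every model (1) satisfying [C.1] and [C.2], Theorem 1(b) and Theorem 2 hold with $L_N$ in place of $L$. The constants may depend on $N$.*

## 4. A two-step estimator

Like Babkin et al. (2020), we first estimate the blocks from edge counts and then estimate the parameters. Recovering most memberships is not enough here, because only a fraction $e^{-Lm+o(m)}$ of the blocks contain an intransitive edge. Moreover, the endpoints of such an edge have within-block degree near $\xi m$, where

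$$
\xi=\frac p{1+p}<p .
$$

The informative nodes are therefore both rare and unusually hard to classify.

Set $\eta=m^{-1/4}$ and $s=\lceil(1-\eta)m\rceil$.

**Step 1. Blocks.**

1. Let $p_0$ be the multiple of $\eta$ nearest to the largest edge density of an induced subgraph on $m$ nodes. Put $\xi_0=p_0/(1+p_0)$.
2. A *candidate* is a set of $s$ nodes whose induced subgraph has minimum degree at least $(p_0-3\eta)m$. Scan the candidates in lexicographic order, keeping each one that is disjoint from those already kept. The kept sets $C_1,C_2,\dots$ are the *cores*. Initialize $\hat A_k=C_k$.
3. For each node $v$ outside all cores, let the *weight* $W(v,k)$ be its number of neighbors in $C_k$. Scan the pairs $(v,k)$ of weight at least $(\xi_0-3\eta)m$ in decreasing order of weight, breaking ties by $v$ and $\min C_k$. Accept a pair, adding $v$ to $\hat A_k$, if $v$ is unassigned and $|\hat A_k|<m$.

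**Step 2. Parameters.** Let $\hat q$ be the edge density of $X$. Let $\hat p$ be the number of edges inside estimated blocks, divided by $K\binom m2$. Call $\hat A_k$ *full* if it has $m$ nodes. Let $\hat N$ count the edges of full estimated blocks whose endpoints, within that block, have no shared partner and have degrees at most $(\xi_0+2\eta)m$. Set

$$
\hat\tau=\log\big(K\lambda(\hat p)/\hat N\big),
$$

with $\hat\tau=0$ if this is undefined.

The exhaustive searches take time $n^{m+O(1)}$, which is $n^{O(\log n)}$ in the window. The estimator shows that the lower bounds are sharp, and is not intended for large networks.

## 5. Numerical illustration

The large simulation studies of Babkin et al. (2020) use $(\theta_1,\theta_2)=(-1.5,\,.5)$, so that $p\approx.269$. The table gives the window for this $p$ and several fixed values of $q$, and for one denser model.

| $p$ | $q$ | $2/D$ | $1/L$ | Window for $m/\log n$ |
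|---|---|---|---|---|
| .269 | .01 | 3.0 | 13.3 | 3.0 to 13.3 |
| .269 | .05 | 7.7 | 13.3 | 7.7 to 13.3 |
| .269 | .08 | 12.7 | 13.3 | 12.7 to 13.3 |
| .269 | .09 | 14.9 | 13.3 | empty |
| .9 | .018 | .607 | .602 | empty |

## 6. Discussion

The approximation theorem of Babkin et al. (2020) makes no claim about consistency, and our results do not contradict it. They show that, under our assumptions, a consistency theorem for equal blocks can cover only a logarithmic window of sizes, which may be empty.

Fixed parameters are the setting of their Theorem 1. Their simulations and application also use between-block probabilities that decrease with $n$ and within-block parameters that depend on the block size. Our theorems do not cover those specifications. We also leave open the boundary cases, negative $\tau$, the sharpness of Theorem 3 for Example 2, and estimation in polynomial time.

## Supplement: Proofs of theoretical results

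We first prove the auxiliary results and then deduce the theorems. Write $\mathrm{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. The affinity is multiplicative over independent components and jointly concave, and $\sqrt{1-\mathrm{Aff}}$ is a metric. We use the standard inequalities (see Tsybakov, 2009, Chapter 2)

$$
1-\mathrm{Aff}\le\mathrm{TV}\le\sqrt{1-\mathrm{Aff}^2}\le\sqrt{1-e^{-\mathrm{KL}}},\qquad \mathrm{TV}^2\le2(1-\mathrm{Aff})\le\mathrm{KL}\le\chi^2 .
$$

### S.1. Small blocks are invisible

**Lemma 1.** *Under [C.1] and [C.2], there is a constant $C_\tau$ such that $\mu_{m,\tau}\le C_\tau G_{m,p}$ for all $m$. Moreover, $1-\mathrm{Aff}(\mu_{m,\tau},\mu_{m,\tau'})\le e^{-L_Nm+o(m)}$.*

**Proof.** Take expectations under $G_{m,p}$. By Jensen's inequality, the normalizing constant $\mathbb Ee^{-\tau N}$ is at least $\exp(-\tau\sup_m\mathbb EN)=:1/C_\tau>0$. This gives the first claim. Further,

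$$
\chi^2(\mu_{m,\tau}\|G_{m,p})\le C_\tau^2\,\mathbb E(1-e^{-\tau N})^2\le C_\tau^2\tau^2\,\mathbb EN^2 ,
$$

and the second claim follows from the triangle inequality. ∎

Let $\mu$ be any relabeling-invariant law of graphs on $m$ nodes, with edge probability $p_\mu$. Let $P^\mu$ be the law of a graph with a uniformly random partition into $K$ blocks of size $m$, within-block law $\mu$, and between-block probability $q$. Its edge probability is

$$
q_\mu=q+\kappa\,(p_\mu-q),\qquad\kappa=\frac{m-1}{n-1}\le\frac1K .
$$

The *rank* $\rho(\pi)$ of a partition $\pi$ of $m$ nodes is $m$ minus its number of classes. Let $\Lambda(\pi)$ be the largest likelihood ratio between the marginals of $\mu$ and $G_{m,q}$ on the pairs that lie within classes of $\pi$.

**Proposition 1.** *Fix $q\in(0,1)$, $\delta\in(0,1/2]$ and $r_0>0$. Suppose that $2\le m\le(\log K)/r_0$ and*

$$
\Lambda(\pi)\le K^{(1-\delta)(\rho(\pi)-1)}\quad\text{whenever }\rho(\pi)\ge2.\tag{3}
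$$

*Then $\chi^2(P^\mu\|G_{n,q_\mu})=O(m^4K^{-\delta})$ as $K\to\infty$, uniformly in $m$ and $\mu$.*

**Proof.** Put $M=\binom m2$, $\sigma^2=q(1-q)$, $\epsilon=q_\mu-q$ and

$$
\omega=\binom n2\frac{\epsilon^2}{\sigma^2}=\frac{KM\kappa\,(p_\mu-q)^2}{\sigma^2}=O(m^2).
$$

We write $1+\chi^2$ as a product of two factors, of sizes about $e^{-\omega}$ and $e^{\omega}$.

*Change of measure.* Let

$$
c_0=\frac{q^2}{q_\mu}+\frac{(1-q)^2}{1-q_\mu}=1+\frac{\epsilon^2}{q_\mu(1-q_\mu)},\qquad\tilde q=\frac{q^2}{c_0\,q_\mu}=q-\epsilon+O(K^{-2}).
$$

Then $G_{n,q}^2/G_{n,q_\mu}=c_0^{\binom n2}G_{n,\tilde q}$. The ratio $G_{m,\tilde q}/G_{m,q}$ equals $\prod_e\{1+(\tilde q-q)(x_e-q)/\sigma^2\}$, so its mean under $\mu$ is

$$
Z=1-\omega/K+O(m^4K^{-2}).
$$

The function $g=\mu/(Z\,G_{m,q})$ is the density, with respect to $G_{m,\tilde q}$, of a probability law $\tilde\mu$ with $\tilde\mu/\mu=1+O(m^2/K)$. Let $g_z$ be the product of $g$ over the blocks of $z$, and let $\tilde{\mathbb E}$ denote expectation under $G_{n,\tilde q}$. Then

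$$
1+\chi^2=c_0^{\binom n2}Z^{2K}\,\tilde{\mathbb E}(\mathbb E_zg_z)^2\le e^{-\omega+O(m^4/K)}\,\tilde{\mathbb E}(\mathbb E_zg_z)^2.\tag{4}
$$

*Orthogonal expansion.* Use the orthonormal basis $\prod_{e\in\Gamma}(x_e-\tilde q)/\sqrt{\tilde q(1-\tilde q)}$, indexed by edge sets $\Gamma$. The coefficient $\hat g_z(\Gamma)$ vanishes unless all edges of $\Gamma$ lie within blocks of $z$. In that case it is a product of coefficients of $g$, one for each block.

Suppose that $\Gamma$ covers $v=v(\Gamma)$ nodes and has $v-\rho$ connected components on them, where $\rho=\rho(\Gamma)$. Generate $z$ by placing the nodes at random in $n$ positions, $m$ per block. If $\Gamma$ is to lie within blocks, the first node of each component has at most $n$ possible positions, and each further node has at most $m-1$. Also,

$$
\sum_{i<v}\log(1-i/n)\ge\int_0^v\log(1-y/n)\,dy\ge-v^2/n .
$$

Hence $\Gamma$ lies within blocks with probability at most $\kappa^\rho e^{v^2/n}$. Parseval's identity and the Cauchy–Schwarz inequality give

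$$
\tilde{\mathbb E}(\mathbb E_zg_z)^2=\sum_\Gamma\big(\mathbb E_z\hat g_z(\Gamma)\big)^2\le\mathbb E_z\sum_\Gamma\hat g_z(\Gamma)^2\,\kappa^{\rho(\Gamma)}e^{v(\Gamma)^2/n}.
$$

Distinguishing $v\le K^{1/4}$ from $K^{1/4}<v\le n$ shows that $e^{v^2/n}\le e^{K^{-1/2}}+e^{2v-K^{1/4}}$. Since $v$ and $\rho$ are additive over blocks,

$$
\tilde{\mathbb E}(\mathbb E_zg_z)^2\le e^{K^{-1/2}}\phi(0)^K+e^{-K^{1/4}}\phi(2)^K,\qquad\phi(t)=\sum_{\Gamma}\hat g(\Gamma)^2\kappa^{\rho(\Gamma)}e^{t\,v(\Gamma)},\tag{5}
$$

where the last sum runs over the edge sets of one block.

*Bounding $\phi$.* The empty set contributes $1$. A single edge has squared coefficient $(p_\mu-q)^2/\sigma^2+O(m^2/K)$, so the single edges together contribute $e^{2t}\omega/K+O(m^4K^{-2})$.

Group the remaining $\Gamma$ by the partition $\pi$ of the block into connected components. Within one group, $\sum\hat g(\Gamma)^2$ is at most the second moment of the marginal density of $\tilde\mu$ on the pairs within classes of $\pi$. The second moment of a density is at most its maximum, which here is at most $2\Lambda(\pi)$. A partition of rank $\rho$ is determined by a forest with $\rho$ edges, so there are at most $m^{2\rho}$ of them. Since $v\le2\rho$, condition (3) bounds the total contribution, for $t\le2$, by

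$$
\sum_{\rho\ge2}2\,(e^4m^2/K)^\rho\,K^{(1-\delta)(\rho-1)}=O(m^4K^{-1-\delta}).
$$

Therefore $\phi(0)^K\le\exp(\omega+O(m^4K^{-\delta}))$ and $\phi(2)^K\le\exp(O(m^2))$. Substituting in (5) and (4), with $m=O(\log K)$, completes the proof. ∎

**Proposition 2.** *Assume [C.1] and [C.2], and fix $\tau\ge0$ and $r_0>D/2$. There are $\delta'>0$ and $K_0$ such that $\mu=\mu_{m,\tau}$ satisfies $\mathrm{TV}(P^\mu,G_{n,q_\mu})\le K^{-\delta'}$ whenever $K\ge K_0$ and $2\le m\le(\log K)/r_0$.*

**Proof.** Choose $p^+\in(p,1)$ such that

$$
D^+:=p^+\log\frac pq+(1-p^+)\log\frac{1-p}{1-q}<2r_0 ,
$$

and define $\delta\in(0,1/4]$ by $1-2\delta=\max\{D^+/(2r_0),\,1/2\}$. Call a set of nodes *large* if its size exceeds $j_0=(\log K)/(2\log(p/q))$. Let $\nu$ be $\mu$ conditioned on the event that every large set has edge density at most $p^+$. By Lemma 1 and Hoeffding's inequality, this event fails with probability at most $C_\tau2^me^{-c(\log K)^2}\le K^{-3}$, for some $c>0$ and all large $K$. Hence

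$$
\mathrm{TV}(P^\mu,P^\nu)\le K^{-2},\qquad\mathrm{TV}(G_{n,q_\mu},G_{n,q_\nu})\le\binom n2\kappa K^{-3}\le m^2K^{-2}.
$$

By Proposition 1, it remains to verify (3) for $\nu$. We have $\nu\le2C_\tau G_{m,p}$, and the likelihood ratio of $G_{m,p}$ to $G_{m,q}$ factorizes over the classes of $\pi$. A class of size $j\le j_0$ contributes at most $(p/q)^{\binom j2}\le K^{(j-1)/4}$. On the support of $\nu$, a large class contributes at most $\exp(D^+\binom j2)\le K^{(1-2\delta)(j-1)}$.

If $\pi$ has no large class and $\rho\ge2$, then $\Lambda(\pi)\le2C_\tau K^{\rho/4}\le2C_\tau K^{(\rho-1)/2}$. If it has a large class, then $\rho\ge j_0-1\to\infty$ and $\Lambda(\pi)\le2C_\tau K^{(1-2\delta)\rho}$. Both bounds imply (3) for large $K$. ∎

### S.2. An inequality between error exponents

Define $a(w)=\mathrm{kl}(\min\{w,p\},p)$ and $b(w)=\mathrm{kl}(w,q)$. These are the exponents for a node having at most $wm$ neighbors in its own block and, when $w\ge q$, at least $wm$ neighbors in a given other block. The following inequality is the reason why misclassification does not shrink the window. It has little slack near $p=.65$, and its proof ends with a finite numerical check.

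**Lemma 2.** *If $D\ge2L$, then $q<\xi$ and*

$$
\Phi(w):=2a(w)+b(w)-a(\xi)-D/2\;\ge\;0\quad\text{for all }w\in[\xi,1].
$$

**Proof.** Since $\Phi$ increases on $[p,1]$, we may take $w\le p$. Put $\ell=-\log(1-p)$, $u=\log(1+p)$ and $y=-\log(1-q)$, so that $L=\ell-u$. Let $q_c\in(0,p)$ solve $\mathrm{kl}(p,q_c)=2L$. The hypothesis says that $q\le q_c$.

*Reduction to $q=q_c$.* For $\bar q=2\xi-p=\xi(1-p)$, we have

$$
\mathrm{kl}(p,\bar q)=u+(2p-1)\ell-(1-p)\log(1+p^2)\le2L,
$$

because the power series give $(3-2p)\ell\ge3p-p^2/2\ge3u$. Thus $q\le q_c\le\bar q<\xi$. In this range,

$$
\frac{\partial\Phi}{\partial q}=\frac{(p+q)/2-w}{q(1-q)}\le0,
$$

so it suffices to treat $q=q_c$.

*Reduction to one variable.* Using $\operatorname{logit}\xi=\log p$, one finds

$$
(1+p)\{a(\xi)+b(\xi)\}=D+(2-p)\ell-2(1+p)u+py,\qquad p\,\Phi'(\xi)=D+(1-3p)\ell-y .
$$

Now $D=2\ell-2u$, and $q\le\bar q$ gives $y\le u-\log(1+p^2)$. Hence $(1+p)\Phi(\xi)=py-T(p)$ and $p\,\Phi'(\xi)\ge-B(p)$, where

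$$
T(p)=(3+p)u-(3-2p)\ell,\qquad B(p)=3u-\log(1+p^2)-3(1-p)\ell .
$$

Since $\Phi''(w)=3/(w(1-w))\ge12$, it is enough to prove

$$
y\;\ge\;\frac{T(p)}p+\frac{1+p}{24\,p^3}\,B_+(p)^2,\qquad B_+=\max\{B,0\}.\tag{6}
$$

We use three facts.

1. $B(0)=0$, and $B'(p)/p=3\ell/p-3/(1+p)-2/(1+p^2)$ is increasing. So $B_+$ is non-decreasing. It vanishes on $(0,.59]$ because $B(.59)<-.004$, and $B(1-)=2\log2$.

2. $T(0)=T'(0)=0$, and $T''(p)=p(3-6p-p^2)/(1-p^2)^2\le3p$. So $T/p\le p^2/2$. As $(pT'-T)'=pT''$, the function $T/p$ first increases and then decreases. To five decimals, $(T,T')$ equals $(.04138,\,.07730)$ at $p=.58$ and $(.04210,\,.06577)$ at $p=.59$. The maximum of $T/p$ therefore lies between these points. There $T$ is concave, and its tangent at $.58$ gives $T/p\le.0715$.

3. For fixed $q_0$, the second derivative of $\mathrm{kl}(p,q_0)-2L$ in $p$ has the sign of $1-3p-p^2-5p^3$, which is negative on $[.3,1)$. So if $q_0<.3$ and $\mathrm{kl}(p,q_0)\ge2L$ at both ends of an interval in that range, then $q_c\ge q_0$ throughout the interval.

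For $p\le.3$, we have $\mathrm{kl}(p,p^2/2)\ge p(\log(2/p)-1)\ge.89\,p$, while $2L\le2p^2/(1-p^2)\le.66\,p$. Hence $y\ge q_c\ge p^2/2$, and (6) follows from facts 1 and 2.

The table covers $p\ge.3$. Each listed $q_0$ satisfies the condition of fact 3 and gives $y\ge-\log(1-q_0)$. The bound on $T/p$ is the global one in the first two rows, and the value at the left endpoint in the others. The last column evaluates $(1+p)/(24p^3)$ at the left endpoint and $B_+$ at the right endpoint.

| Range of $p$ | $q_0$ | $y\ge$ | $T/p\le$ | Last term of (6) $\le$ |
|---|---|---|---|---|
| $[.30,.59]$ | .070 | .0725 | .0715 | 0 |
| $[.59,.65]$ | .070 | .0725 | .0715 | .0008 |
| $[.65,.68]$ | .066 | .0682 | .0664 | .0018 |
| $[.68,.70]$ | .062 | .0640 | .0596 | .0027 |
| $[.70,.73]$ | .057 | .0586 | .0529 | .0051 |
| $[.73,.77]$ | .048 | .0491 | .0386 | .0101 |
| $[.77,.83]$ | .034 | .0345 | .0090 | .0240 |
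| $[.83,.90]$ | not needed | 0 | −.0721 | .0549 |
| $[.90,1)$ | not needed | 0 | −.2887 | .2088 |

Each row implies (6). ∎

### S.3. Analysis of the estimator

In this section the model is Example 1, $(\log n)/m\to r\in(L,D/2)$, and $z$ is arbitrary. Thus $K=e^{rm+o(m)}$. Write $\lambda=\lambda(p)$, and let $N^\star$ be the total number of intransitive edges in the true blocks.

**Lemma 3.** *For large $m$, $\mu_{m,\tau}\le(1-\lambda)^{-1}G_{m,p}\le2G_{m,p}$. Moreover, $N^\star/(K\lambda)\to e^{-\tau}$ in probability.*

**Proof.** The normalizing constant in (1) lies between $G_{m,p}(N=0)\ge1-\lambda$ and $1$, which gives the first claim. Consider two distinct pairs of nodes under $G_{m,p}$. A further node is a shared partner of neither pair with probability $1-2p^2+p^3$ if the pairs intersect, and with the smaller probability $(1-p^2)^2$ otherwise. So

$$
\mathbb E_{G_{m,p}}N(N-1)\le m^4(1-2p^2+p^3)^{m-4}=o(\lambda).
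$$

Since $|Ne^{-\tau N}-Ne^{-\tau}|\le N(N-1)$, under $\mu_{m,\tau}$ the statistic $N$ has mean $(e^{-\tau}+o(1))\lambda$ and variance $O(\lambda)$. As $r>L$, we have $K\lambda\to\infty$, and Chebyshev's inequality applies. ∎

**Lemma 4.** *With probability tending to one, $|p_0-p|\le\eta$ and, for every value of $p_0$ in this range, each block contains a candidate and each candidate lies in one block.*

**Proof.** Choose $p'\in(q,p)$ with $b(p')>2r$. For a set of nodes $U$, let $e(U)$ be its number of edges and $M(U)$ its number of between-block pairs. The following hold with probability tending to one. Within a block we use $\mu_{m,\tau}\le2G_{m,p}$.

(i) *Every subset $U$ of a block has $e(U)\le p\binom{|U|}2+|U|\sqrt m\log m$.* By Hoeffding's inequality, the failure probability is at most $2K2^me^{-4m\log^2m}$.

(ii) *Every $U$ with $s\le|U|\le m$ has at most $p'M(U)+m^{3/2}$ between-block edges.* By Chernoff's bound, a given $U$ fails with probability at most $\exp(-b(p')M(U)-\beta m^{3/2})$, where $\beta=\operatorname{logit}p'-\operatorname{logit}q>0$. At most $K^j(m^2+1)^m$ such sets meet exactly $j$ blocks, and each of them has $M(U)\ge(j-1)s/2$. Since $s\,b(p')/2\ge\log K$ for large $n$, the total is at most $mK(m^2+1)^me^{-\beta m^{3/2}}\to0$.

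(iii) *No node has $p'm$ or more neighbors in a block other than its own.* The failure probability is at most $nKe^{-m\,b(p')}\to0$.

(iv) *Every block has at least $s$ nodes of within-block degree at least $(p-\eta)m$.* Otherwise, some $j=m-s+1\ge\eta m$ nodes of a block have a degree sum at least $j(\eta m-1)$ below its mean under $G_{m,p}$. This sum involves at most $jm$ independent indicators, with coefficients at most $2$. By Hoeffding's inequality, the failure probability is at most $2K2^m\exp(-m^{5/4}/4)$.

By (i) and (ii), for $s\le|U|\le m$,

$$
e(U)\le p\binom{|U|}2-(p-p')M(U)+2m^{3/2}\log m.\tag{7}
$$

The block $A_1$ has density $p+o_P(\eta)$. By (7), so does the densest set of $m$ nodes, and hence $|p_0-p|\le\eta$ with probability tending to one.

Any $s$ of the nodes in (iv) induce a subgraph of minimum degree at least $(p-2\eta)m$, and so form a candidate. Conversely, a candidate $U$ has $e(U)\ge s(p-4\eta)m/2$, so (7) gives $M(U)=O(\eta m^2)$. If $s'$ is the largest number of its nodes in one block, then $M(U)\ge s(s-s')/2$, whence $s-s'=O(\eta m)$. A node of $U$ outside that block would have at least $(p-O(\eta))m$ neighbors in it, contrary to (iii). ∎

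At most three multiples of $\eta$ lie within $\eta$ of $p$. By a union bound, we may therefore treat $p_0$ as a deterministic sequence with $|p_0-p|\le\eta$. Then also $|\xi_0-\xi|\le\eta$.

Two candidates in the same block intersect. By Lemma 4, we may thus redefine $C_k$ as the first candidate in $A_k$, or as the first $s$ nodes of $A_k$ if there is none. This changes the estimator with probability $o(1)$, and makes the cores functions of the collection $\mathcal W$ of within-block subgraphs.

For $v$ outside the cores, call the pair $(v,k)$ *true* if $v\in A_k$ and *false* otherwise. Different false pairs involve disjoint sets of between-block edge variables. Given $\mathcal W$, their weights are therefore independent Binomial$(s,q)$. Given the weights as well, the corresponding neighborhoods in the cores are independent uniform subsets of the given sizes. Step 1.3 is thus a greedy algorithm for a planted assignment problem, related to the one studied by Moharrami, Moore and Xu (2021).

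The scan passes through *levels* $t=s,s-1,\dots,t_0$, one for each weight, where $t_0=\lceil(\xi_0-3\eta)m\rceil=\xi m+o(m)$. Write $a_t=a(t/m)$ and $b_t=b(t/m)$. All $o(m)$ terms below are uniform over levels and blocks. By Lemma 2, continuity and $r<D/2$, there is $c>0$ such that, for large $n$ and all levels,

$$
r-2a_t-b_t\le-a(\xi)-c.\tag{8}
$$

A true pair of weight at most $t$ has a node of within-block degree at most $t+\eta m$. Under $G_{m,p}$, two nodes have independent Binomial$(m-2,p)$ numbers of neighbors among the remaining nodes. For $v,v'$ ranging over $A_k\setminus C_k$, Chernoff's bound therefore gives

$$
\begin{aligned}
\mathbb E\,\#\{v:W(v,k)\le t\}&\le e^{-ma_t+o(m)},\\
\mathbb E\,\#\{v\ne v':W(v,k)\le t,\;W(v',k)\le t'\}&\le e^{-m(a_t+a_{t'})+o(m)}.
\end{aligned}\tag{9}
$$

By Markov's inequality, we can choose $\epsilon_n\to0$ such that, with probability tending to one, for every level $t$ at most $f_t/2$ true pairs have weight at most $t$, where

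$$
f_t=\exp\{m(r-a_t+\epsilon_n)\}.
$$

Note that $f_t$ is non-decreasing in $t$. Put $h_t=2f_te^{-mb_t}$ and $h=\sum_th_t$. From (8) and $a_t\le a(\xi)+o(1)$,

$$
h\le e^{-cm+o(m)},\qquad\sum_th_te^{-ma_t}\le e^{-m(a(\xi)+c)+o(m)}.\tag{10}
$$

Let $F_t$ be the number of unassigned nodes when level $t$ starts. It equals the number of vacancies, so at most $F_t$ estimated blocks are not full at that time. Call a false pair $(v,k)$ of weight $t\ge t_0$ *active* if, when level $t$ starts, $v$ is unassigned, $\hat A_k$ is not full, and $F_t\le f_t$.

For a fixed block $k$, let $I_t$ be the event that some pair $(u,k)$ of weight $t$ is active. For $v\in A_k\setminus C_k$, let $J_{v,t}$ be the event that some pair $(v,l)$ of weight $t$ is active.

**Lemma 5.** *(a) For distinct $v,v'\in A_k\setminus C_k$ and any levels $t,t',t''$,*

$$
\mathbb P(I_t\cap J_{v,t'}\cap J_{v',t''}\mid\mathcal W)\le h_t\,h_{t'}\,h_{t''},
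$$

*and the same holds with any of the events and their factors omitted.*

*(b) There is an event $\mathcal E$, determined by $\mathcal W$ and the weights, with $\mathbb P(\mathcal E)\to1$, on which all cores are candidates and every accepted false pair is active.*

**Proof.** Condition on $\mathcal W$ and reveal the weights level by level. The state at the start of level $t$ depends only on the pairs of weight above $t$. Given these, the remaining false pairs have weight $t$ independently. Since $q<\xi$, each does so with probability

$$
\mathbb P(W=t\mid W\le t)\le2e^{-mb_t},\qquad W\sim\mathrm{Binomial}(s,q).
$$

When $F_t\le f_t$, each of $I_t$, $J_{v,t}$ and $J_{v',t}$ concerns at most $f_t$ false pairs, and the three families of pairs are disjoint. When $F_t>f_t$, none of the events occurs. So they are conditionally independent, with probabilities at most $h_t$. Successive conditioning over the levels gives (a).

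In the same way, the expected number of active pairs is at most $\sum_tf_th_t$, which is $o(f_{t_0})$ by (10). Let $\mathcal E$ be the event that all cores are candidates, the bounds $f_t/2$ on true pairs hold, and at most $f_{t_0}/2$ pairs are active. Then $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, we show $F_t\le f_t$ by downward induction, which proves (b). Suppose this holds at all levels above $t$, so that all false pairs accepted so far are active. An unassigned node whose true weight exceeds $t$ was refused because its own estimated block was full. A full block lacks exactly as many of its own nodes as it has accepted false pairs. Hence $F_t\le f_t/2+f_{t_0}/2\le f_t$. ∎

**Proposition 3.** *$\hat p-p=o_P(1/m)$ and $\hat N-N^\star=o_P(K\lambda)$.*

**Proof.** Call a block *regular* if all its within-block degrees are at least $(\xi-\eta)m$. The true pairs of a regular block have weight at least $t_0$. On $\mathcal E$, such a block is recovered exactly unless some $I_t$ or $J_{v,t}$ occurs. Therefore, for a regular block,

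$$
\mathbb P(\mathcal E,\;\hat A_k\ne A_k\mid\mathcal W)\le(m+1)h.\tag{11}
$$

*Density.* A block is irregular with probability at most $e^{-ma(\xi)+o(m)}$. So the expected fraction of blocks that are not recovered exactly on $\mathcal E$ is exponentially small in $m$. This fraction bounds the difference between $\hat p$ and the edge density of the true blocks. By Lemma 3, the latter has mean $p+O(\lambda)$, and its variance is at most $1/K$. The first claim follows.

*Missed edges.* Condition $G_{m,p}$ on $\{u,v\}$ being an intransitive edge. Then $u$ and $v$ each have degree $1+\mathrm{Binomial}(m-2,\xi)$, and the edges among the other nodes remain independent Bernoulli$(p)$. With conditional probability $1-o(1)$, the block is regular and both degrees are at most $(\xi+\eta)m\le(\xi_0+2\eta)m$. In that case $\hat N$ counts the edge if the block is recovered exactly. By Lemma 3 and (11), all but $o_P(K\lambda)$ of the $N^\star$ intransitive edges are counted in exactly recovered blocks. Every edge counted in such a block is one of the $N^\star$.

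*Other counted edges.* It remains to show that, on $\mathcal E$, a full block $\hat A_k\ne A_k$ contributes $o(\lambda)$ to $\hat N$ in expectation. Let $\{u,u'\}$ be an edge counted there. Core nodes have degree at least $(p_0-3\eta)m$, so $u$ and $u'$ are not core nodes. Their neighborhoods in $C_k$ are disjoint. Their weights lie between $t_0$ and $t_1=\lfloor(\xi_0+2\eta)m\rfloor$.

*Case 1: both endpoints belong to $A_k$.* Then they have at most $\eta m$ shared partners in $A_k$. The number of such pairs is determined by $\mathcal W$, and its expectation is at most

$$
m^2\,\mathbb P\big(\mathrm{Binomial}(m-2,p^2)\le\eta m\big)=e^{-Lm+o(m)}.
$$

Since $\hat A_k$ contains a node from another block, some $I_t$ occurs. The expected contribution is at most $he^{-Lm+o(m)}=o(\lambda)$.

*Case 2: an endpoint belongs to another block.* Let $E_k$ be the event that $\mathcal E$ holds and $\hat A_k$ accepts two pairs at levels at most $t_1$, at least one of them false. On $E_k$, some $I_t$ occurs. Moreover, two distinct nodes $v,v'\in A_k\setminus C_k$ are absent from $\hat A_k$ when level $t_1$ starts.

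For such a node $v$, either $W(v,k)\le t_1$, or its true pair was scanned while $\hat A_k$ had room. In the second case $v$ had already been assigned elsewhere, so $J_{v,t}$ occurs for some $t\ge W(v,k)$. By Lemma 5(a),

$$
\mathbb P(E_k\mid\mathcal W)\le h\sum_{v\ne v'}Y_vY_{v'},\qquad Y_v=\mathbf 1\{W(v,k)\le t_1\}+\sum_th_t\,\mathbf 1\{W(v,k)\le t\}.
$$

By (9) and (10),

$$
\mathbb P(E_k)\le h\,e^{o(m)}\Big(e^{-ma_{t_1}}+\sum_th_te^{-ma_t}\Big)^2\le h\,e^{-2ma(\xi)+o(m)}.
$$

The event $E_k$ and the estimated blocks are determined by $\mathcal W$ and the weights. Given these, the neighborhood in $C_k$ of a falsely assigned node is a uniform subset, independent of the neighborhoods of the other nodes. If $u,u'$ have weights $t,t'\in[t_0,t_1]$, their neighborhoods are thus disjoint with probability

$$
\binom{s-t'}{t}\Big/\binom st=\exp\big\{-m\,[H(\xi)-(1-\xi)H(p)]+o(m)\big\}.
$$

Here $H$ is the binary entropy function, and we used $\xi/(1-\xi)=p$. Substituting $\xi=p/(1+p)$ gives the identity

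$$
2a(\xi)+H(\xi)-(1-\xi)H(p)=L .
$$

Summing over at most $m^2$ pairs, the expected contribution is again at most $he^{-Lm+o(m)}=o(\lambda)$. Markov's inequality completes the proof. ∎

### S.4. Proofs of the theorems

**Proof of Theorem 1.** For (a), Proposition 3 gives $\lambda(\hat p)/\lambda\to1$ in probability. Together with Lemma 3, it gives $\hat N/(K\lambda)\to e^{-\tau}$. Hence $\hat p\to p$ and $\hat\tau\to\tau$. At most a fraction $1/K$ of the pairs lie within blocks, so $\hat q\to q$. The sequence of partitions was arbitrary, so the convergence is uniform in $z$. Part (b) is a special case of Theorem 3. ∎

**Proof of Theorems 2 and 3.** Theorem 2 is also a special case of Theorem 3, so we assume only [C.1] and [C.2]. Write $P_\tau^{m,K}$ for $P_\tau$ with $K$ blocks of size $m$.

*Two bounds.* Conditioning on $z$ and using Lemma 1 gives

$$
1-\mathrm{Aff}(P_\tau^{m,K},P_{\tau'}^{m,K})\le1-\mathrm{Aff}(\mu_{m,\tau},\mu_{m,\tau'})^K\le K\,e^{-L_Nm+o(m)}.\tag{12}
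$$

Next, let $\mu=\mu_{m,\tau}$ and $\mu'=\mu_{m,\tau'}$. For large $K$, the divergence $\mathrm{KL}(G_{n,q_\mu}\|G_{n,q_{\mu'}})$ is at most a constant multiple of

$$
\binom n2\kappa^2(p_\mu-p_{\mu'})^2\le m^2\,\mathrm{TV}(\mu,\mu')^2 .
$$

By Lemma 1, it is bounded by a finite number $\Delta_m\le e^{-L_Nm+o(m)}$ that does not depend on $K$. For each $r_0>D/2$, Proposition 2 now provides $\delta'>0$ and $K_0$ such that

$$
\mathrm{TV}(P_\tau^{m,K},P_{\tau'}^{m,K})\le2K^{-\delta'}+\sqrt{1-e^{-\Delta_m}}\qquad\text{if }K\ge\max\{K_0,e^{r_0m}\}.\tag{13}
$$

For $m=1$, the two laws coincide.

*Equal sizes.* If $r<L_N$, then $m\to\infty$ and the right side of (12) tends to zero. If $r>D/2$, then $\log K\sim\log n$, and (13) eventually applies with any $r_0\in(D/2,r)$. Its right side stays away from one because $\sup_m\Delta_m<\infty$, and it tends to zero if $m\to\infty$. With (2), this proves the analogue of Theorem 1(b).

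*Arbitrary sizes.* Suppose that $D<2L_N$, fix $r_0\in(D/2,L_N)$, and define

$$
u_m=\sup_{K\ge1}\big\{1-\mathrm{Aff}(P_\tau^{m,K},P_{\tau'}^{m,K})\big\}.
$$

Use (12) for $K<e^{r_0m}$ and (13) for $K\ge e^{r_0m}$. This gives $u_m\le e^{-c'm}$ for some $c'>0$ and all large $m$. Furthermore, $u_m<1$ for every $m$: inequality (13) covers all large $K$, and the finitely many remaining affinities are positive.

Given any block sizes, let $K_m$ be the number of blocks of size $m$, and let $V_m$ be their union. The law of $(V_1,V_2,\dots)$ does not depend on $\tau$. Conditional on these sets, the subgraphs they induce are independent with laws $P_\tau^{m,K_m}$, and all other edges are independent Bernoulli$(q)$. By concavity and multiplicativity,

$$
\mathrm{Aff}(P_\tau,P_{\tau'})\ge\prod_{m\ge\min_k|A_k|}(1-u_m).
$$

This product is at least $\prod_{m\ge1}(1-u_m)>0$. It is also at least $1-\sum_{m\ge\min_k|A_k|}u_m$. Both bounds of Theorem 2 now follow from $\mathrm{TV}\le\sqrt{1-\mathrm{Aff}^2}$. ∎

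**Proof of Corollary 1.** In case (b), $\mathbb E_{P_\tau}|P_0(X)/P_\tau(X)-1|=2\,\mathrm{TV}(P_\tau,P_0)\to0$. In case (a), consistency and (2) give $\mathrm{TV}(P_\tau,P_0)\to1$. Hence, for every $R\ge1$,

$$
P_\tau\big(P_\tau(X)\le R\,P_0(X)\big)\le R\sum_x\min\{P_\tau(x),P_0(x)\}\to0 .\qquad∎
$$
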